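# Uniform Bounds on the Length of Normalized Exponentials of Essentially Nonnegative Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The schemes of Li and Wang for principal eigenvalue problems follow the curve $W(t)=e^{tA}V/\|e^{tA}V\|$ to its limit. We ask how long this curve can be. Over Perron-like matrices of order three the length is unbounded. We prove that it is at most $Cm^2\log^2m$, with an absolute constant $C$, whenever $A$ has order $m\ge2$ and nonnegative off-diagonal entries and $V\ne0$ is nonnegative. No spectral gap, irreducibility or bound on $\|A\|$ is assumed. On each time interval $[T,2T]$ the length is at most $Cm\log m$, which is optimal up to the logarithm. The proof rests on a decomposition of $e^{tA}$ along nested principal submatrices. The same decomposition shows that, over nonnegative matrices of fixed order $m\ge3$ and bounded norm, the worst error of the $n$-th Li–Wang eigenvalue approximation with $V=I$ is asymptotic to $(m-2)n^{-1}\log n$.

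## 1. Introduction

Error estimates for power-type methods usually involve quantities that are unknown when the computation starts, such as a spectral gap or the condition number of a Jordan basis. For positive definite matrices they can be dispensed with [8]. For a fixed nonnegative matrix the asymptotics are well understood [6], but quantitative estimates again depend on the location of the eigenvalues [11], or on a gap and the spread of the Perron vector [3].

Li and Wang [9] call a real $m\times m$ matrix $A$ *Perron-like* if one real eigenvalue $s$ lies strictly to the right of all other eigenvalues. It may be defective. For nonsingular $V$ they consider
$$W(t)=\frac{e^{tA}V}{\|e^{tA}V\|},\qquad \rho(t)=\langle AW(t),W(t)\rangle ,$$
where the norm is the Frobenius norm. They prove that $W(t)$ tends to a matrix whose nonzero columns are eigenvectors, and that $\rho(t)=s+O(t^{-1})$. Their iterative scheme computes
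$$W_n=\frac{T_n(A)^nV}{\|T_n(A)^nV\|},\qquad s_n=\langle AW_n,W_n\rangle,\qquad T_n(A)=\sum_{k=0}^n\frac{A^k}{k!}.\tag{1.1}$$

The constants in their estimates depend on $A$. Indeed no rate of convergence of $W(t)$ can be uniform, since the gap may be arbitrarily small. In this work we ask a different question: *how far can $W(t)$ travel before it settles?* Since $W'=AW-\rho W$, the distance travelled,
$$L(A,V)=\int_0^\infty\|AW(t)-\rho(t)W(t)\|\,dt,$$
is also the total residual of the approximate eigenpair.

If the spectrum is real, Rolle's theorem and Crofton's formula give $L\le\pi(m-1)$. This is a classical type of argument; compare [14]. With nonreal eigenvalues the zero counts behind it grow linearly in time [13], and $L$ is in fact unbounded on Perron-like matrices of order three. Inequalities of the kind proved in [1] control the variation of an unnormalized trajectory. They do not apply to $W$, which a decaying part of $e^{t(A-sI)}V$ may dominate for an arbitrarily long time.

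We show that positivity restores a uniform bound. Call $A$ *essentially nonnegative* if its off-diagonal entries are nonnegative. Such matrices are Perron-like [9, Example 2.3], and we know of no earlier bound on $L$ for this class that depends on $m$ alone. In the following outline $A$ is essentially nonnegative, $m\ge2$, $V\ne0$ is nonnegative, and $C$ is an absolute constant.

Section 2 collects the tools, the most important being Yao's steepest increase theorem [15]. In Section 3 we construct a decomposition
$$e^{tA}=\sum_{a=1}^m e^{r_at}F_a(t),\qquad F_a(t)\ge0,$$
in which the $r_a$ are the principal eigenvalues of nested principal submatrices. The relative growth and decay of each entry of $F_a$ are bounded in terms of $m$ only. In Section 4 we deduce that
$$\int_T^{2T}\|W'(t)\|\,dt\le Cm\log m,\qquad T>0.\tag{1.2}$$
Section 5 contains the main result,
$$L(A,V)\le Cm\,\bigl(1+N(A)\log^2m\bigr),\qquad\text{hence}\qquad L(A,V)\le Cm^2\log^2m.\tag{1.3}$$
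Here $N(A)\le m/2$ is the least number of intervals $[\omega,m\omega]$ needed to cover the positive imaginary parts of the eigenvalues. Examples show that (1.2) is sharp up to a logarithm, and that (1.3) is sharp up to logarithms when $N(A)$ is bounded. For unrestricted $A$ we do not close the gap between $m$ and $m^2\log^2m$.

Section 6 treats the scheme (1.1) for nonnegative $A$ with $\|A\|\le R$. We bound $\sum_n\|W_{n+1}-W_n\|$ uniformly. For $V=I$, fixed $m\ge3$ and fixed $R>0$, we also prove that
$$\sup_A|s_n-s|=\frac{(m-2)\log n+O(\log\log n)}{n}.$$
Thus the rate $O(n^{-1})$ of [9] holds for each matrix but not uniformly.

## 2. Preliminaries

We fix the notation and record the facts needed later. None of them is new.

### 2.1. Basic notions and notations

**• Notations.** Throughout, $m\ge2$, and $C$ is an absolute constant that may change from line to line. Inequalities and absolute values of matrices are entrywise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $s(B)$ for the largest real part of an eigenvalue of $B$, and $\chi_B(z)=\det(zI-B)$.

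If $B$ is essentially nonnegative, then $e^{tB}\ge0$ for $t\ge0$, the number $s(B)$ is an eigenvalue, and $s(B')\le s(B)$ for every principal submatrix $B'$. Exponentials and resolvents of principal submatrices are padded with zeros when they are compared with those of $B$.

**• Speed and length.** For a smooth, nowhere vanishing matrix function $X$ on an interval $I$, put
$$v_X=\left\|\left(\frac X{\|X\|}\right)'\right\|=\min_{\xi\in\mathbb R}\frac{\|X'-\xi X\|}{\|X\|},\qquad \ell(X;I)=\int_Iv_X\,dt .$$
The minimum is attained at $\xi=\langle X',X\rangle/\|X\|^2$.

### 2.2. Two known theorems

The following statement was conjectured by O'Cinneide [10] and proved by Yao [15]; see also [7].

*Let $Q$ be a nonsingular essentially nonnegative matrix of order $q$ with $Q\mathbf 1\le0$, and let $\alpha$ be a probability vector. If $f(t)=-\alpha^{\mathsf T}e^{tQ}Q\mathbf 1$, then $f(t)/t^{q-1}$ is nonincreasing for $t>0$.*

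We use it in matrix form.

**Lemma 2.1.** *Let $B$ be essentially nonnegative of order $q$, and let $s(B)\le0$. Then $tBe^{tB}\le(q-1)e^{tB}$ for $t>0$.*

**Proof.** By continuity we may assume that $s(B)<0$ and that the off-diagonal entries are positive. Let $h=-B^{-1}e_j$, which is a positive vector, and let $H=\operatorname{diag}(h)$. For $Q=H^{-1}BH$ and $\alpha=e_i$ we get $-Q\mathbf 1=H^{-1}e_j$ and $f(t)=h_i^{-1}(e^{tB})_{ij}$. Now differentiate $f(t)/t^{q-1}$. ∎

Dmitriev and Dynkin [4] proved that *each eigenvalue $\mu$ of a stochastic matrix of order $q\ge2$ satisfies $|\operatorname{Im}\mu|\le(1-\operatorname{Re}\mu)\cot(\pi/q)$.* A positive matrix is diagonally similar to a multiple of a stochastic one. By a shift and continuity, every essentially nonnegative $B$ of order at most $m$ therefore satisfies
$$|\operatorname{Im}\mu|\le m\,(s(B)-\operatorname{Re}\mu)\quad\text{for each eigenvalue }\mu\text{ of }B.\tag{2.1}$$

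### 2.3. On the resolvent

Let $B$ be essentially nonnegative, $z>s(B)$, and $G(z)=(zI-B)^{-1}\ge0$. Delete an index $i$ to obtain $B'$, with padded resolvent $G^{(i)}$. Block inversion gives
$$G=G^{(i)}+G_{ii}\,\bigl(e_i+G^{(i)}Be_i\bigr)\bigl(e_i^{\mathsf T}+e_i^{\mathsf T}BG^{(i)}\bigr),\tag{2.2}$$
$$\frac1{G_{ii}}=\frac{\chi_B}{\chi_{B'}}=z-B_{ii}-e_i^{\mathsf T}BG^{(i)}Be_i.\tag{2.3}$$

**Lemma 2.2.** *On $(s(B),\infty)$ the following hold.*

1. *$\chi_B(z)G(z)$ is entrywise nondecreasing.*
2. *$(z-s(B))G_{ii}(z)$ is nondecreasing for every $i$.*
3. *There is an index $i$ such that $(z-s(B))G_{ii}(z)\ge1/q$ for all $z$, where $q$ is the order of $B$.*

**Proof.** By (2.2), $G_{ji}G_{il}\le G_{ii}G_{jl}$. Summing over $i$ gives $G^2\le(\operatorname{tr}G)G$. Since $(\chi_BG)'=\chi_B((\operatorname{tr}G)G-G^2)$, this proves (1).

The entries of $G^{(i)}$ are Laplace transforms of nonnegative functions, so they are convex. By (2.3), $1/G_{ii}$ is then positive and concave, which implies (2).

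Finally,
$$\sum_i(z-s(B))G_{ii}=\sum_\mu\operatorname{Re}\frac{z-s(B)}{z-\mu}\ge1,$$
where $\mu$ runs over the eigenvalues. Let $z\downarrow s(B)$ and use (2) to obtain (3). ∎

### 2.4. On the length of slowly rotating curves

**Lemma 2.3.** *Let $I=(t_1,t_2)$ with $0\le t_1<t_2\le\infty$. Let $X$ be a real matrix function which does not vanish on $I$ and satisfies $p(d/dt)X=0$. Suppose that $p\ne0$ is a real polynomial of degree at most $m$ whose nonreal roots satisfy $t_2|\operatorname{Im}\mu|\le\pi$. Then $\ell(X;I)\le\pi(m-1)$.*

**Proof.** For a pair of roots $\alpha\pm\mathbf i\beta$ with $\beta>0$, the function $\varphi=\sin\beta t$ is positive on $I$, and
$$\bigl((d/dt-\alpha)^2+\beta^2\bigr)f=e^{\alpha t}\varphi^{-1}\bigl(\varphi^2(e^{-\alpha t}f/\varphi)'\bigr)'.$$
Hence, up to a constant factor, $p(d/dt)$ is a composition of at most $m$ operators $f\mapsto g_1(g_2f)'$ with $g_1,g_2>0$. By Rolle's theorem, a nontrivial scalar solution has at most $m-1$ zeros in $I$.

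Crofton's formula (see [5]) says that $\ell(X;I)/\pi$ is the expected number of zeros of $\langle\Gamma,X(t)\rangle$ in $I$, where $\Gamma$ has independent standard Gaussian entries. The bound follows. ∎

## 3. A Fundamental Decomposition of the Matrix Exponential

In this section we split $e^{tA}$ into $m$ nonnegative parts, each with its own exponential rate. The idea of deleting the most heavily occupied states one after another comes from the theory of metastability; see [2]. Here neither reversibility nor a separation of time scales is assumed.

Let $A$ be essentially nonnegative of order $m$, and put $A_1=A$. Given $A_a$, choose an index $i_a$ as in Lemma 2.2(3), and delete it to obtain $A_{a+1}$. Set
$$r_a=s(A_a),\qquad F_a(t)=e^{-r_at}\bigl(e^{tA_a}-e^{tA_{a+1}}\bigr),\qquad 1\le a\le m.$$
The empty matrix $A_{m+1}$ has padded exponential $0$ and characteristic polynomial $1$. Then $s(A)=r_1\ge\dots\ge r_m$, and
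$$e^{tA}=\sum_{a=1}^me^{r_at}F_a(t).\tag{3.1}$$
For $t>0$ we also define
$$D_a(t)=2\sum_{b=a}^m\log\frac{4m+t(r_a-r_b)}{(2m)^{-1}+t(r_a-r_b)}.\tag{3.2}$$
This function is nonincreasing and is at most $2m\log(8m^2)$.

**Theorem 3.1.** *Each $F_a$ is nonnegative and has the following properties for $t>0$.*

*(a) $tF_a'(t)\le2mF_a(t)$, and $(\zeta-d/dt)^2F_a(t)\ge0$ for every constant $\zeta\ge4m/t$.*

*(b) $F_a(x)\le e^{D_a(t)}F_a(t)$ for $0\le x\le t$.*

*(c) $|tF_a'(t)|\le KF_a(t)$, where $K=m^{Cm}$.*

*(d) The Laplace transform of each entry of $F_a$ is rational and vanishes at infinity. It has at most $2m$ poles, counted with multiplicity, and each is an eigenvalue of $A_a-r_aI$ or $A_{a+1}-r_aI$.*

**Proof.** Write $F=F_a$ and $i=i_a$. Let $c$ be column $i$ of $A_a$ without its diagonal entry, and put
$$B=\begin{pmatrix}A_{a+1}&ce_i^{\mathsf T}\\0&A_a\end{pmatrix}-r_aI .$$
This matrix is essentially nonnegative, has order less than $2m$, and satisfies $s(B)=0$. By variation of constants, the rows of $F(t)$ belonging to $A_{a+1}$ form the upper right block of $e^{tB}$. Row $i$ of $F(t)$ is row $i$ of the lower right block. So, apart from padding, $F(t)$ is a submatrix of $e^{tB}$.

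This proves nonnegativity and (d). Lemma 2.1 and the identity $(\zeta I-B)^2e^{tB}=\bigl((\zeta I-B)e^{tB/2}\bigr)^2$ give (a). In particular,
$$F(x)\le(x/t)^{2m}F(t),\qquad x\ge t.\tag{3.3}$$

To prove (b), let $u(x)=e^{-r_ax}(e^{xA_a})_{ii}$. A diagonal entry of a nonnegative matrix does not exceed the spectral radius, so $0\le u\le1$. By the choice of $i$, the Laplace transform satisfies $\hat u(z)\ge1/(mz)$ for $z>0$.

Apply (2.2) to $A_a-r_aI$. The two vectors on its right side are Laplace transforms of nonnegative measures. Hence there is a nonnegative matrix-valued measure $\nu$ such that
$$F(x)=\int_{[0,x]}u(x-y)\,\nu(dy).$$
It follows that $F(x)\le\nu([0,t])$ for $x\le t$.

Now consider $\Phi(z)=\int_0^\infty e^{-zx}F(t+x)\,dx$ at the points $z_0=1/(2mt)$ and $z_1=4m/t$. For $0\le y\le t$,
$$\int_0^\infty e^{-z_0x}u(t-y+x)\,dx\ge\hat u(z_0)-t\ge t.$$
Therefore $\Phi(z_0)\ge t\,\nu([0,t])$. On the other hand, (3.3) gives $F(t+x)\le e^{2mx/t}F(t)$, so $\Phi(z_1)\le tF(t)$.

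Since $\Phi(z)$ is a submatrix of $e^{tB}(zI-B)^{-1}$, Lemma 2.2(1) yields
$$\nu([0,t])\le\frac{\chi_B(z_1)}{\chi_B(z_0)}\,F(t).$$
By (2.3) and Lemma 2.2(2), the function $\chi_{A_b}(z)/\bigl((z-r_b)\chi_{A_{b+1}}(z)\bigr)$ is positive and nonincreasing for $z>r_b$. Multiply these functions over $b\ge a$ and over $b\ge a+1$. As $\chi_B(z)=\chi_{A_a}(z+r_a)\chi_{A_{a+1}}(z+r_a)$, we obtain
$$\frac{\chi_B(z_1)}{\chi_B(z_0)}\le\prod_{b\ge a}\left(\frac{z_1+r_a-r_b}{z_0+r_a-r_b}\right)^2=e^{D_a(t)}.$$
This proves (b).

Finally, $g(x)=e^{-8mx/t}F(x)$ is entrywise convex for $x\ge t/2$, by (a). Thus $-tg'(t)\le2g(t/2)$, and (b) gives $-tF'(t)\le2e^{4m+D_a(t)}F(t)$. Together with (a), this is (c). ∎

## 4. The Length over a Doubling Interval

We now prove (1.2), in a slightly more general form. In Sections 4 and 5, $A$ is essentially nonnegative of order $m$, the matrices $U$ and $V$ are nonnegative of any compatible sizes, and
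$$X(t)=Ue^{tA}V=\sum_aX_a(t),\qquad X_a(t)=e^{r_at}UF_a(t)V.$$
By (3.3) and analyticity, each $X_a$ either vanishes identically or vanishes nowhere on $(0,\infty)$. We assume $X\not\equiv0$.

The spread of the rates present at time $t$ is measured by
$$\Theta(t)=\min_{\xi\in\mathbb R}\frac{\bigl\|\sum_a|r_a-\xi|X_a(t)\bigr\|}{\|X(t)\|}.$$

**Theorem 4.1.** *For every $T>0$,*
$$\int_T^{2T}(v_X+\Theta)\,dt\le Cm\log m .$$

**Proof.** Rescaling time and the rates $r_a$ preserves both the integral and Theorem 3.1(a),(b). So we may take $T=1$.

**Step 1. Grouping the rates.** For an integer $k$, let $Y_k$ be the sum of those $X_a$ with $km\le r_a<(k+1)m$. We keep only the $k$ with $Y_k\not\equiv0$, of which there are at most $m$. Let $d_k$ be the largest $D_a(1)$ in group $k$, attained at $a=a(k)$. For $1\le t\le2$ and $0\le x\le t$, Theorem 3.1 gives
$$Y_k'(t)\le(k+3)m\,Y_k(t),\qquad Y_k(x)\le e^{d_k-km(t-x)}Y_k(t).\tag{4.1}$$

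We claim that
$$\sum_kd_k\le Cm\log m.\tag{4.2}$$
Fix $b$, and list in increasing order those $k$ for which $a(k)\le b$. The $j$-th of them satisfies $r_{a(k)}-r_b\ge(j-2)m$. By (3.2), the index $b$ contributes at most
$$4\log(8m^2)+\sum_{j=3}^m\frac8{j-2}$$
to $\sum_kd_k$. Summing over $b$ proves (4.2).

**Step 2. Motion within one group.** Put $g=e^{-(k+7)mt}Y_k$ and $q_k=\|g'\|/\|g\|$. We show that for every interval $I\subset[1,2]$,
$$\int_Iq_k\,dt\le11m|I|+2d_k+2.\tag{4.3}$$

By Theorem 3.1(a), $g$ is entrywise convex on $[2/3,\infty)$. Hence $-g'(t)\le2m\,g(t-\frac1{2m})$ for $t\in[1,2]$. With (4.1) this gives
$$4m\,g\le-g'\le2me^{d_k+4}g\quad\text{on }[1,2].$$
So $H=-\langle g,g'\rangle/\|g\|^2=-(\log\|g\|)'$ lies between $4m$ and $2me^{d_k+4}$. Also $\int_IH\,dt\le d_k+7m|I|$, by (4.1).

Since $\langle g,g''\rangle\ge0$, we have $H'\le2H^2-q_k^2$. Consequently
$$2q_k\le\frac{q_k^2}H+H\le3H-\frac{H'}H .$$
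Integration gives (4.3).

**Step 3. Distant groups coexist only briefly.** On $[1,2]$ put
$$M=\max_k\log\|Y_k\|,\qquad w_k=e^{-M}\|Y_k\|\le1 .$$
Fix $0<\varepsilon\le1/m$. Let $k^+(t)$ be the largest $k$ such that $w_k\ge\varepsilon$ somewhere on $[1,t]$. Let $k^-(t)$ be the smallest $k$ such that $w_k\ge\varepsilon$ somewhere on $[t,2]$. Both are nondecreasing step functions with at most $m$ values.

Let $x\le t$ be the endpoints of a maximal interval on which $k^+=k$. Then $w_k(x)\ge\varepsilon$, and (4.1) gives
$$M(t)-M(x)\ge km(t-x)-d_k-\log(1/\varepsilon).$$
If instead they are the endpoints of a maximal interval on which $k^-=k$, then $w_k(t)\ge\varepsilon$, and
$$M(t)-M(x)\le(k+3)m(t-x)+\log(1/\varepsilon).$$
Summing over the intervals gives a lower and an upper bound for $M(2)-M(1)$. Comparing them and using (4.2), we find that $\Delta_\varepsilon=k^+-k^-$ satisfies
$$m\int_1^2\Delta_\varepsilon\,dt\le3m+2m\log(1/\varepsilon)+\sum_kd_k\le Cm\log(1/\varepsilon).\tag{4.4}$$

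**Step 4. Conclusion.** Let $k^*(t)$ be the least $k$ with $w_k(t)=1$, and put
$$\Theta_0=\frac{m\,\bigl\|\sum_k|k-k^*|Y_k\bigr\|}{\|X\|}.$$
By nonnegativity, $\|X\|\ge e^M$. Taking $\xi=(k^*+7)m$ in $v_X$ and $\xi=k^*m$ in $\Theta$, we get
$$v_X\le\sum_kw_kq_k+\Theta_0,\qquad\Theta\le\Theta_0+m .$$

Let $I_k$ be the smallest interval, possibly empty, containing $\{t\in[1,2]:w_k(t)\ge1/m\}$. For $t\in I_k$ and $\varepsilon=1/m$ we have $k^-(t)\le k\le k^+(t)$. Hence
$$\sum_k|I_k|\le\int_1^2(\Delta_{1/m}+1)\,dt\le C\log m.$$
By (4.2) and (4.3),
$$\int_1^2\sum_kw_kq_k\,dt\le\sum_k\left(\int_{I_k}q_k\,dt+\frac1m\int_1^2q_k\,dt\right)\le Cm\log m .$$

It remains to estimate $\Theta_0$. Note that $|k-k^*|\le\Delta_\varepsilon$ whenever $w_k\ge\varepsilon$. The $Y_k$ with $w_k\ge1/m$ have sum at most $X$, so they contribute at most $m\Delta_{1/m}$. For each of the remaining groups,
$$|k-k^*|\,w_k\le\int_0^{1/m}\Delta_\varepsilon\,d\varepsilon.$$
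Therefore
$$\Theta_0\le m\Delta_{1/m}+m^2\int_0^{1/m}\Delta_\varepsilon\,d\varepsilon ,$$
and (4.4) shows that $\int_1^2\Theta_0\,dt\le Cm\log m$. ∎

## 5. The Total Length

Theorem 4.1 cannot be summed over all doubling intervals. We use it only at times comparable to the period of a nonreal eigenvalue. At other times each rotation is either slow, so that Lemma 2.3 covers it, or so fast that positivity makes it negligible.

### 5.1. Fast rotations are negligible

**Lemma 5.1.** *Let $\omega>0$, and suppose that $A$ has no eigenvalue with $\omega/2<|\operatorname{Im}\mu|<\omega$. Let $\Pi$ be the spectral projection for the eigenvalues with $|\operatorname{Im}\mu|\ge\omega$, and put $\widetilde X(t)=Ue^{tA}(I-\Pi)V$. There is an absolute constant $C_0\ge1$ such that, with $\Lambda=C_0m^3$, the function $\widetilde X$ does not vanish on $[\Lambda/\omega,\infty)$, and*
$$\ell(X;I)\le2\,\ell(\widetilde X;I)+1$$
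*for every interval $I\subset[\Lambda/\omega,\infty)$.*

**Proof.** The matrices $A_1,\dots,A_m$ have fewer than $m^2$ eigenvalues in total. So $(\omega/2,\omega)$ contains an open interval of length $\omega/(2m^2)$ which contains none of their imaginary parts. Call an exponent $\mu$ *high* if $|\operatorname{Im}\mu|$ lies above this interval. For an exponential polynomial $f$, let $f^{\rm h}$ be the sum of its terms with high exponents. By uniqueness of such expansions,
$$Z:=X-\widetilde X=\sum_ae^{r_at}UF_a^{\rm h}V .$$

We claim that for $t\ge4m^2/\omega$,
$$|F_a^{\rm h}(t)|+t\,|(F_a^{\rm h})'(t)|\le\varepsilon(t)F_a(t),\qquad\varepsilon(t)=m^{Cm}e^{-\omega t/(4m)}.\tag{5.1}$$
Fix such a $t$ and an entry $f$ of $F_a$. Theorem 3.1(b) and (3.3) give
$$\hat f(1/t)\le t\,\bigl(e^{D_a(t)}+(2m)!\bigr)f(t)\le m^{Cm}\,t\,f(t).\tag{5.2}$$

We carry this bound into the left half-plane with a Blaschke product, a standard device (compare [11]). Let $z^*=2/t-\bar z$ be the reflection of $z$ in the line $\operatorname{Re}z=1/t$. Multiply $\hat f(z)$ by $\prod(z-\mu)/(z-\mu^*)$, taken over the poles of $\hat f$. The result is holomorphic for $\operatorname{Re}z\le1/t$ and vanishes at infinity. On the line its modulus is at most $\hat f(1/t)$, because $f\ge0$.

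Moreover, $|z-\mu^*|=|z^*-\mu|\le|z-\mu|+2(1/t-\operatorname{Re}z)$. The maximum principle therefore gives
$$|\hat f(z)|\le(3-2t\operatorname{Re}z)^{2m}\hat f(1/t)\tag{5.3}$$
whenever $\operatorname{Re}z\le1/t$ and $z$ is at distance at least $1/t$ from all poles.

Let $\gamma$ be the boundary of the union of the discs of radius $1/t$ centered at the high poles. Its length is at most $4\pi m/t$. Every other pole is at distance at least $2/t$ from the high ones. So (5.3) holds on $\gamma$, and
$$f^{\rm h}(x)=\frac1{2\pi\mathbf i}\int_\gamma e^{xz}\hat f(z)\,dz .$$

For a high pole $\mu$ put $y=-t\operatorname{Re}\mu$. By (2.1), $y\ge\omega t/(2m)$ and $t|\mu|\le(m+1)y$. On the arcs of $\gamma$ belonging to $\mu$ we thus have
$$(1+t|z|)\,|e^{tz}\hat f(z)|\le\bigl((m+1)y+2\bigr)(2y+5)^{2m}e^{1-y}\hat f(1/t)\le m^{Cm}e^{-y/2}\hat f(1/t).$$
Together with (5.2), this proves (5.1).

If $C_0$ is large, then $t\ge\Lambda/\omega$ implies $t\ge4m^2/\omega$ and $\varepsilon(t)\le1/2$. Fix such a $t$, let $\xi$ attain the minimum defining $\Theta(t)$, and write $P=\Theta+K/t$. Theorem 3.1(c) and (5.1) give
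$$\|X'-\xi X\|\le P\|X\|,\qquad\|Z\|\le\varepsilon\|X\|,\qquad\|Z'-\xi Z\|\le\varepsilon P\|X\|.$$
In particular $\widetilde X\ne0$, and $\eta=\langle\widetilde X',\widetilde X\rangle/\|\widetilde X\|^2$ satisfies $|\eta-\xi|\le3P$. From
$$X'-\eta X=(\widetilde X'-\eta\widetilde X)+(Z'-\xi Z)+(\xi-\eta)Z$$
we obtain $v_X\le2v_{\widetilde X}+4\varepsilon P$.

Finally, apply Theorem 4.1 on successive doubling intervals. After enlarging $C_0$ if necessary,
$$\int_{\Lambda/\omega}^\infty4\varepsilon P\,dt\le m^{Cm}\sum_{j\ge0}e^{-2^j\Lambda/(4m)}\le1 .\qquad∎$$

### 5.2. The main theorem

Recall that $N(A)$ is the least number of intervals $[\omega,m\omega]$ covering the positive imaginary parts of the eigenvalues of $A$.

**Theorem 5.2.** *Let $A$ be essentially nonnegative of order $m\ge2$. Let $U,V\ge0$, and suppose that $X(t)=Ue^{tA}V$ is not identically zero. Then*
$$\ell(X;(0,\infty))\le Cm\,\bigl(1+N(A)\log^2m\bigr).$$
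*In particular, the length is at most $Cm^2\log^2m$.*

**Proof.** Take a minimal cover. To each of its intervals $[\omega,m\omega]$ assign the time window $[1/(m\omega),\Lambda/\omega]$. A window is covered by $C\log m$ doubling intervals, so by Theorem 4.1 it contributes at most $Cm\log^2m$.

The complement of the windows consists of at most $N(A)+1$ intervals. Let $I=(t_1,t_2)$ be one of them, and let $\beta>0$ be the imaginary part of an eigenvalue. Since $I$ misses $[1/\beta,\Lambda/\beta]$, either $\beta t_2\le1$ or $\beta t_1\ge\Lambda$.

If the second case never occurs, Lemma 2.3 gives $\ell(X;I)\le\pi(m-1)$. Otherwise let $\omega$ be the least $\beta$ for which it occurs. Every $\beta$ of the first kind is then less than $\omega/\Lambda<\omega/2$. So Lemma 5.1 applies on $I$, and $\widetilde X$ satisfies the hypotheses of Lemma 2.3. Hence $\ell(X;I)\le2\pi(m-1)+1$. Adding all contributions completes the proof. ∎

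**Remark 5.3.** Let $(Z_t)$ be a time-homogeneous continuous-time Markov chain on $m$ states. Let $S\subset S'$ be sets of states with $\mathbb P(Z_t\in S')\not\equiv0$. Then
$$t\longmapsto\mathbb P(Z_t\in S\mid Z_t\in S')$$
has total variation at most $Cm^2\log^2m$ on $(0,\infty)$, however unlikely the conditioning event is. To see this, apply Theorem 5.2 to the plane curve $(\mathbb P(Z_t\in S),\mathbb P(Z_t\in S'\setminus S))$, and note that $\cos\theta/(\cos\theta+\sin\theta)$ is $1$-Lipschitz on $[0,\pi/2]$.

**Remark 5.4.** For a nonsingular $V$ with arbitrary signs, the formula for the speed gives $L(A,V)\le\|V\|_2\|V^{-1}\|_2\,L(A,I)$, where $\|\cdot\|_2$ is the operator norm. So (1.3) extends to all initial matrices allowed in [9], at the cost of their condition number.

### 5.3. Examples

The first two examples give linear lower bounds. The third shows that neither positivity assumption can be omitted.

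**Example 5.1.** Let $A$ have superdiagonal entries $\epsilon,\epsilon^2,\dots,\epsilon^{m-1}$ and zeros elsewhere, and let $V=I$. The matrices $A^0,\dots,A^{m-1}$ are mutually orthogonal, and $\|A^k\|$ has order $\epsilon^{k(k+1)/2}$ as $\epsilon\downarrow0$. At time $t=\epsilon^{-j-1/2}$ the term with $k=j$ dominates the exponential series. Hence
$$\liminf_{\epsilon\downarrow0}L(A,I)\ge\pi(m-1)/2.$$

**Example 5.2.** Choose distinct $t_1,\dots,t_m\in[1,2]$, and put $A=\operatorname{diag}(\lambda t_j)$ and $V=\operatorname{diag}(e^{-\lambda t_j^2/2})$. As $\lambda\to\infty$, $W(t_j)\to e_je_j^{\mathsf T}$. So the length over the single interval $[1,2]$ has lower limit at least $\pi(m-1)/2$.

**Example 5.3.** For $\delta>0$ the matrix
$$A_\delta=\begin{pmatrix}0&0&0\\0&-\delta&-1\\0&1&-\delta\end{pmatrix}$$
is Perron-like. For $\delta=0$ and $V=I$ the speed is identically $\sqrt{2/3}$. Hence $L(A_\delta,I)\to\infty$ as $\delta\downarrow0$.

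Next let $A$ be a cyclic permutation matrix of order three, and let $V_\delta=I-\frac{1-\delta}3\mathbf 1\mathbf 1^{\mathsf T}$, which is nonsingular for $\delta>0$. For $\delta=0$ the speed is identically $\sqrt3/2$. Hence $L(A,V_\delta)\to\infty$ as $\delta\downarrow0$.

## 6. Uniform Estimates for the Iterative Scheme

We return to the iterates (1.1). For $R>0$ let $\mathcal N_m(R)$ be the set of nonnegative matrices of order $m$ with $\|A\|\le R$.

### 6.1. The total displacement

Let $A\in\mathcal N_m(R)$, and let $V\ne0$ be nonnegative. Then $W_n$ is well defined, because $T_n(A)\ge I$. Write $T_n(A)=(I-E_n)e^A$, where $E_n$ commutes with $A$ and $\|E_n\|_2\le e^{2R}R^{n+1}/(n+1)!$. Since $T_n(A)^nV=(I-E_n)^ne^{nA}V$,
$$\|W_n-W(n)\|\le2\bigl((1+\|E_n\|_2)^n-1\bigr)\le C_R2^{-n},\tag{6.1}$$
where $C_R$ depends only on $R$. A similar estimate appears in the proof of [9, Theorem 5.1]. Combining (6.1) with Theorem 5.2 gives the following result.

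**Theorem 6.1.** *If $A\in\mathcal N_m(R)$ and $V\ne0$ is nonnegative, then*
$$\sum_{n\ge1}\|W_{n+1}-W_n\|\le Cm^2\log^2m+2C_R .$$

### 6.2. The worst-case error

**Theorem 6.2.** *Fix $m\ge3$ and $R>0$, and let $V=I$. As $n\to\infty$, each of the quantities*
$$\sup_{A\in\mathcal N_m(R)}|s_n-s(A)|,\qquad\sup_{A\in\mathcal N_m(R)}\|AW_n-s(A)W_n\|$$
*equals $\bigl((m-2)\log n+O(\log\log n)\bigr)/n$.*

**Proof.** Implied constants depend only on $m$ and $R$. By (6.1) we may replace $W_n$ and $s_n$ by $W(t)$ and $\rho(t)$, with $t=n$. Write $s=s(A)$. Since $|\rho-s|\le\|AW-sW\|$, it suffices to bound the second quantity from above and the first from below.

By (3.1) and Theorem 3.1(c),
$$|(A-sI)e^{tA}|\le\frac Kte^{tA}+\sum_a(s-r_a)e^{r_at}F_a(t).$$
Put $\theta=((m-2)\log t+\log\log t)/t$. The terms with $s-r_a\le\theta$ have sum at most $\theta e^{tA}$.

For any other term $a\ge2$, so $A_a$ has order at most $m-1$. We use the Schur-form estimate [12]
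$$\|e^{tB}\|_2\le e^{s(B)t}\sum_{k<q}\frac{(t\|B\|)^k}{k!},$$
valid for every matrix $B$ of order $q$. It gives $\|e^{r_at}F_a(t)\|\le\|e^{tA_a}\|=O(t^{m-2}e^{r_at})$. The function $xe^{-xt}$ decreases for $x\ge1/t$, so each such term has norm
$$O\bigl(\theta e^{-\theta t}t^{m-2}e^{st}\bigr)=O(e^{st}/t).$$
As $\|e^{tA}\|\ge e^{st}$, we conclude that $\|AW-sW\|\le\theta+O(1/t)$.

For the lower bound, let $S$ be the nilpotent Jordan block of order $m-1$, and put
$$r=\frac R{2m},\qquad\delta=\frac{(m-2)\log t-\log\log t}t,\qquad A=(r)\oplus\bigl((r-\delta)I+rS\bigr).$$
For large $t$ we have $A\in\mathcal N_m(R)$ and $s=r$. With $A$ now fixed, let $y(x)=e^{-\delta x}\|e^{xrS}\|$, so that $\|e^{xA}\|^2=e^{2rx}(1+y(x)^2)$.

The function $\|e^{xrS}\|^2$ is a polynomial of degree $2(m-2)$ with nonnegative coefficients. Hence $1/y(t)=O(1/\log t)$ and $y'(t)/y(t)\le-\delta+(m-2)/t$. Since $\rho(x)$ is the logarithmic derivative of $\|e^{xA}\|$,
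$$s-\rho(t)=-\frac{y(t)^2}{1+y(t)^2}\,\frac{y'(t)}{y(t)}\ge\delta-O(1/t).\qquad∎$$

**Remark 6.3.** Theorem 6.2 identifies the leading constant, whereas Theorems 5.2 and 6.1 leave the order in $m$ open. The factor $N(A)$ arises because each time window is charged for all $m$ states. We do not know whether $L(A,V)\le Cm$ holds for all essentially nonnegative $A$ and nonnegative $V\ne0$.
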